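\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rema}[theo]{Remark}

\begin{document}

\title{Feedback introduction of {\em Wolbachia} in heterogeneous habitats:\\ when the critical gain of the well-mixed model is enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bliman, Aronna, Coelho and da Silva proposed to establish {\em Wolbachia} in a well-mixed mosquito population by releasing infected larvae in proportion to the wild ones, with a gain above an explicit value $K^*$. We study this law when it is applied at every point of a compact connected habitat, in which adults disperse and the carrying capacity varies. Networks and reaction-diffusion models are both covered.

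We make two explicit assumptions: infected adults do not disperse much more in their lifetime than wild ones, and no site is much richer than its surroundings. We prove that complete infestation then attracts every nonzero state exactly when the gain exceeds a threshold, which is at most $K^*$ and is {\em strictly smaller} unless the habitat is uniform. Counterexamples show that neither assumption can be dropped. When both populations move at the same rate, a larger gain, independent of the habitat, succeeds without either assumption. We also close a gap in the proof of the well-mixed theorem, provided the infection does not lengthen adult life.

\vspace{.15cm}\noindent
{\bf Keywords} Wolbachia; Global stabilization; Spatial heterogeneity; Monotone systems

\vspace{.15cm}\noindent
{\bf Mathematics Subject Classification} Primary 92D30; Secondary 34C12, 35K57, 93D15
\end{abstract}

\tableofcontents

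\section{Introduction}

\subsection{Population replacement in a real habitat}

{\em Aedes aegypti} mosquitoes that carry the bacterium {\em Wolbachia} are poor vectors of dengue. The infection is inherited from the mother, and a wild female mated with an infected male has no offspring. This favors the infection once it is frequent, while its fitness cost eliminates it when it is rare. A release campaign has to carry the population from one regime to the other.

Such a campaign takes place in a town, where breeding sites are unevenly distributed. Larvae stay where they hatch, and adults fly from rich sites to poor ones. Heterogeneity can block the spontaneous spread of the infection \cite{BT,LVZ}, and it changes the optimal placement of a release \cite{ABPV}. A protocol that needs no map of the carrying capacity is therefore desirable.

\subsection{Feedback as a release strategy}

Bliman, Aronna, Coelho and da Silva \cite{BACS} considered a well-mixed model with larvae and adults, and the release $u=KL_U$, where $L_U$ counts wild larvae. Their main result (Theorem 12; all our references are to the arXiv version) states that every nonzero trajectory tends to complete infestation if
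\begin{equation}\label{Kstar}
K>K^*:=\frac{\gamma_W}{\gamma_U}\left(\sqrt{R_U}-\sqrt{R_W}\right)^2 .
\end{equation}
Here $R_U>R_W>1$ are the basic offspring numbers of wild and infected mosquitoes, and $\gamma_U,\gamma_W$ are their adult mortalities.

Later work without space introduced interval observers \cite{B} and insecticide resistance \cite{PBS}. Bliman and Vauchelet \cite{BV} used a localized feedback to start an invasion wave in a scalar homogeneous equation, and listed life stages and heterogeneity as open directions. For the sterile insect technique, Agbo Bidi, Almeida and Coron \cite{AAC} stabilized a heterogeneous reaction-diffusion model by a nonlinear state feedback. We know of no result on the critical gain of the law of \cite{BACS} in a spatial model.

\subsection{Description of the problem}

We ask whether the gain \eqref{Kstar} remains sufficient when the law $u=KL_U$ is applied throughout a heterogeneous habitat. The answer depends on two conditions, stated in Section \ref{se-model}. Condition (D) bounds the dispersal of infected adults by that of wild adults. Condition (H) bounds the carrying capacity of each site by a multiple of its average over a flight range.

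Our main result, Theorem \ref{th-main}, says that under (D) and (H) there is an exact threshold $K_\Omega\le K^*$ for global convergence, and that $K_\Omega<K^*$ whenever the habitat is not uniform. Three further results describe the role of the assumptions.
\begin{itemize}
\item[$\star$] Condition (D) is necessary and sufficient for the gains $K>K^*$ to exclude coexistence equilibria in all habitats (Theorem \ref{th-eq}).
\item[$\star$] If (H) fails, wild mosquitoes may survive as a travelling wave at a gain $K>K^*$, although (D) holds and no coexistence equilibrium exists (Theorem \ref{th-wave}).
\item[$\star$] If both populations move at the same rate, a single finite gain succeeds in all habitats. If also $\gamma_U=\gamma_W$, the gain $eK^*$ is enough (Theorem \ref{th-univ}).
\end{itemize}

For a habitat with one site, (D) is void and (H) reads $K^*<R_W-1$. The proof in \cite{BACS} needs this inequality too, although it is not assumed there (Remark \ref{re-gap}). Theorem \ref{th-one} removes it when $\gamma_U\le\gamma_W$. In the remaining one-site case, $\gamma_U>\gamma_W$ and $K^*\ge R_W-1$, we prove convergence only for large gains.

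We take from \cite{BACS} the order on the state space and the monotone system \eqref{mono}. The main new ingredient is a power inequality between the larva-to-adult ratios of the two populations, in which the habitat does not appear. The resulting effect of heterogeneity is related to the advantage of the slower disperser found by Hastings \cite{H} and Dockery et al.\ \cite{DHMP}.

Section \ref{se-model} presents the model and Section \ref{se-basic} its basic properties. The results above are proved in Section \ref{se-control}. Section \ref{se-num} evaluates the assumptions on published parameter values, and Section \ref{se-conc} concludes.

\paragraph{Notation} The supremum norm is written $\|\cdot\|$, and $v_+:=\max\{v,0\}$. Inequalities between functions hold at every point.

\section{A spatial model of infestation by {\em Wolbachia}}\label{se-model}

\begin{defi}
A {\em habitat} consists of a compact metric space $\Omega$, a positive function $k\in C(\Omega)$, and the generator $\cD$ of a strongly continuous semigroup $(S_t)$ of positive operators on $C(\Omega)$ with $S_t1=1$. For $d>0$ the operator
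\[
G_d:=(I-d\cD)^{-1}=\int_0^\infty e^{-t}S_{td}\,{\rm d}t
\]
is given by probability measures $G_d(\xi,\cdot)$, $\xi\in\Omega$. We require the habitat to be {\em connected}, in the sense that each of these measures has full support.
\end{defi}

The function $1/k$ measures the carrying capacity. A first example is the Neumann Laplacian on the closure of a smooth bounded connected domain. A second is a strongly connected finite network, with $(\cD\varphi)_i=\sum_{j\ne i}q_{ij}(\varphi_j-\varphi_i)$. Arbitrary irreducible migration between sites takes this form once the populations are divided, and $k$ is multiplied, by the stationary distribution of the migration. The sum $q_i:=\sum_{j\ne i}q_{ij}$ is then the emigration rate from site $i$.

Let $L_\eta,A_\eta$ be the densities of larvae and adults, wild for $\eta=U$ and infected for $\eta=W$. Adding adult dispersal, at rates $D_U,D_W>0$, to the normalized model of \cite{BACS} gives
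\begin{gather*}
\partial_tL_U=\gamma_UR_U\frac{A_U^2}{A_U+A_W}-\bigl(1+k(L_U+L_W)\bigr)L_U,\qquad
\partial_tA_U=D_U\cD A_U+L_U-\gamma_UA_U,\\
\partial_tL_W=\gamma_WR_WA_W-\bigl(1+k(L_U+L_W)\bigr)L_W+u,\qquad
\partial_tA_W=D_W\cD A_W+L_W-\gamma_WA_W .
\end{gather*}
The release $u(t,\xi)$ is continuous and nonnegative. The model of \cite{BACS} is the case of one site, with $\cD=0$ and $k=1$.

\subsection{Normalization and general assumptions}

Throughout, $R_U>R_W>1$. We use the state $X=(x,a,z,b):=(L_U,\gamma_UA_U,L_W,\gamma_WA_W)$ and put
\[
\rho:=\frac{\gamma_U}{\gamma_W},\quad
\kappa:=1-\sqrt{\frac{R_W}{R_U}},\quad
d_\eta:=\frac{D_\eta}{\gamma_\eta},\quad G_\eta:=G_{d_\eta},\quad
P(r):=\frac{R_Ur}{r+\rho},\quad F(a,b):=\frac{R_Ua^2}{a+\rho b},
\]
with $F(0,0)=0$. Thus $0<\kappa<1$, $K^*=\kappa^2R_U/\rho$ and $F(a,b)=aP(a/b)$. With $c:=1+k(x+z)$, the model becomes
\begin{subequations}\label{sys}
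\begin{align}
\partial_tx&=F(a,b)-cx,\label{sx}\\
\partial_ta&=\gamma_U(d_U\cD a+x-a),\label{sa}\\
\partial_tz&=R_Wb-cz+u,\label{sz}\\
\partial_tb&=\gamma_W(d_W\cD b+z-b).\label{sb}
\end{align}
\end{subequations}
The {\em closed loop} with gain $K>0$ is \eqref{sys} with $u=Kx$, and we write $\theta:=K/K^*$.

The following two conditions are assumed only where indicated:
\begin{gather}
d_W\le(1+\kappa)\,d_U,\tag{D}\\
H:=R_W\min_\Omega\bigl(k\,G_W(1/k)\bigr)>1+K^*.\tag{H}
\end{gather}
Condition (D) holds if the infection increases neither mobility nor lifespan. For one site, $d_U$ and $d_W$ play no role and may be taken equal. In (H), the function $G_W(1/k)$ is the carrying capacity averaged over the lifetime flight of an infected adult. The condition can be checked through
\begin{equation}\label{Hbound}
H\ge R_W\frac{\min k}{\max k},\qquad\text{and, on a network,}\qquad H\ge\frac{R_W}{1+d_W\max_iq_i}.
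\end{equation}
The first bound is immediate. The second follows from $(1+d_Wq_i)(G_W\varphi)_i\ge\varphi_i$ for $\varphi\ge0$.

\section{Analysis of the system under general releases}\label{se-basic}

\subsection{Well-posedness, boundedness and monotonicity}

Solutions are nonnegative mild solutions in $C(\Omega)^4$. The reaction terms are locally Lipschitz on $\Rset_+^4$, preserve nonnegativity and have linear upper bounds. Hence each nonnegative initial state gives a unique global solution, both for a prescribed $u$ and in closed loop.

We order states as in \cite{BACS}:
\[
X\succeq X'\quad\Longleftrightarrow\quad x\le x',\quad a\le a',\quad z\ge z',\quad b\ge b'.
\]
The closed loop is not monotone where $kz<K$. We therefore also use the system formed by \eqref{sx}, \eqref{sa}, \eqref{sb} and
\begin{equation}\label{mono}
\partial_tz=R_Wb-(1+kz)z-(kz-K)_+\,x ,
\end{equation}
which we call system \eqref{mono}. Its reaction terms are quasimonotone for $\succeq$, so the standard comparison principle applies \cite{MS,S}: a subsolution and a supersolution that are ordered initially remain ordered. The same principle holds for the cooperative pairs of equations used below. Every solution of \eqref{sys} with $u\ge Kx$ is a supersolution of \eqref{mono}. Every solution of \eqref{mono} with $kz\ge K$ solves the closed loop.

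Let $k_0:=\min k$. The pair $(x,a)$ lies below the solution of $\dot x=R_Ua-(1+k_0x)x$, $\dot a=\gamma_U(x-a)$ that starts from a large constant $(C,C)$. This solution decreases to an equilibrium, whose components are at most $(R_U-1)/k_0$. Hence
\begin{equation}\label{M}
x,\,a\le M:=R_U/k_0\qquad\text{for all large }t .
\end{equation}
If $u$ is bounded, large constants are supersolutions for $(z,b)$. In particular, closed-loop solutions are bounded.

\subsection{Persistence of the infection and complete infestation}

\begin{lemm}\label{le-pers}
Let $K>0$, $\alpha\in(0,1)$, and let $\varphi\in C(\Omega)$ be positive, with
\begin{equation}\label{phi}
k\varphi\le K,\qquad \alpha R_WG_W\varphi>(1+k\varphi)\varphi .
\end{equation}
If $X(0)\ne0$ and $u\ge Kx$, then $z\ge\varphi$ and $b\ge\alpha G_W\varphi$ for all large $t$.
\end{lemm}

Small constants $\varphi$ satisfy \eqref{phi} when $\alpha R_W>1$. So $z$ and $b$ are eventually bounded away from zero, in every habitat.

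\begin{proof}
If $z$ vanished identically, \eqref{sz} would give $b\equiv x\equiv0$, and \eqref{sx} would give $a\equiv0$. So $z(t_1)\ne0$ for some $t_1$. On $[t_1,t_1+T]$, the function $z$ is at least a positive multiple of $z(t_1)$. By Duhamel's formula, $b(t_1+T)$ is then at least a positive multiple of $\int_0^TS_{D_Wt}\,z(t_1)\,{\rm d}t$. By connectedness and compactness, this is positive on $\Omega$ for large $T$. Thus $b$, and then $z$, are positive on $\Omega$ at some time $t_2$.

Regard $x$ as given. For $0<\eta\le1$, at the pair $(z,b)=\eta(\varphi,\alpha G_W\varphi)$, the right-hand sides of \eqref{mono} and \eqref{sb} are at least
\begin{equation}\label{sub}
\eta\bigl(\alpha R_WG_W\varphi-(1+k\varphi)\varphi\bigr)>0\qquad\text{and}\qquad\eta\gamma_W(1-\alpha)\varphi>0 .
\end{equation}
For small $\eta_0,\eps>0$, the choice $\eta(t)=\min\{1,\eta_0e^{\eps(t-t_2)}\}$ therefore gives a subsolution that starts below $(z,b)(t_2)$. It reaches $\eta=1$ in finite time.
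\end{proof}

\begin{lemm}\label{le-end}
For $u=0$, system \eqref{sys} has a unique equilibrium $X_{0,W}=(0,0,z^*,b^*)$ with $z^*>0$.

Suppose that a solution of \eqref{sys} satisfies $z,b\ge\beta>0$ for $t\ge t_0$, and $x(t_0),a(t_0)\le\eps_\beta:=\rho\beta/(2R_U)$. Then $\|x\|+\|a\|\to0$ exponentially. If moreover $\|u\|\to0$, then $X\to X_{0,W}$ uniformly.
\end{lemm}

\begin{proof}
Let $\Psi(v)$ be the positive root of $(1+k\Psi)\Psi=v$. The equilibrium equations are $b^*=G_Wz^*$ and $z^*=\Psi(R_WG_Wz^*)$. We have
\begin{equation}\label{elast}
\frac{{\rm d}\log\Psi}{{\rm d}\log v}=\frac{1+k\Psi}{1+2k\Psi}\in(0,1).
\end{equation}
For each small $\eta>0$, the map $z\mapsto\Psi(R_WG_Wz)$ preserves $\{\eta\le z\le1/\eta\}$. By \eqref{elast}, it is a contraction there for Thompson's metric $\|\log(z/z')\|$. This proves the first claim.

The pair $(x,a)$ lies below the solution of $\dot x=a^2/(2\eps_\beta)-x$, $\dot a=\gamma_U(x-a)$ that starts from $(\eps_\beta,\eps_\beta)$. That solution stays below its initial value. It thus satisfies $\dot x\le a/2-x$ and decays exponentially.

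Finally, let $\|u\|\to0$ and put $\lambda:=\limsup_{t\to\infty}\|\log(z/z^*)\|<\infty$. Duhamel's formula gives $\limsup\|\log(b/b^*)\|\le\lambda$. Since $\partial_tz=R_Wb-(1+kz)z+o(1)$ uniformly, we get
\[
\Psi(e^{-\lambda}R_Wb^*)-o(1)\le z\le\Psi(e^{\lambda}R_Wb^*)+o(1).
\]
By \eqref{elast}, $\lambda\le q\lambda$ for some $q<1$. Hence $\lambda=0$.
\end{proof}

\section{Analysis of the controlled system}\label{se-control}

\begin{defi}
A gain $K>0$ is {\em successful} in a habitat if every closed-loop solution with $X(0)\ne0$ converges uniformly to $X_{0,W}$. A {\em coexistence equilibrium} is an equilibrium of the closed loop with $a\not\equiv0$.
\end{defi}

By Lemmas \ref{le-pers} and \ref{le-end}, a successful gain makes the wild population decay exponentially, so the total release is finite.

\subsection{Equilibrium points and critical gain}

Put $r^*:=\rho(1-\kappa)/\kappa$. Then $P(r^*)=R_W+K^*r^*=\sqrt{R_UR_W}$. For $0<K\le K^*$, the equation $P(r)=R_W+Kr$ therefore has a positive root. If $k$ is constant, this root gives the coexistence equilibrium
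\begin{equation}\label{coex}
z=b=\frac{P(r)-1}{k(1+r)},\qquad x=a=rz .
\end{equation}
The next result shows that, under (D), a uniform habitat is the worst case.

\begin{theo}\label{th-eq}
\mbox{}
\begin{itemize}
\item[(i)] Assume {\rm(D)}. If a habitat has a coexistence equilibrium for a gain $K\ge K^*$, then $K=K^*$ and $k$ is constant.
\item[(ii)] If {\rm(D)} fails, there are two-site habitats, with $\max k/\min k$ arbitrarily close to $1$, that have a coexistence equilibrium for some $K>K^*$.
\end{itemize}
\end{theo}

By \eqref{Hbound}, the habitats in (ii) can be chosen to satisfy (H) whenever $K^*<R_W-1$. The proof of (i) rests on two lemmas.

\begin{lemm}\label{le-key}
For all $r,y>0$, one has $R_W+Kry\ge(\theta y)^\kappa P(r)$.
\end{lemm}

\begin{proof}
By the Cauchy--Schwarz inequality and the weighted arithmetic-geometric mean inequality,
\[
\frac{R_W+Kry}{P(r)}=\frac{(R_W+Kry)(1+\rho/r)}{R_U}\ge\frac{(\sqrt{R_W}+\sqrt{K\rho y})^2}{R_U}=\bigl(1-\kappa+\kappa\sqrt{\theta y}\bigr)^2\ge(\theta y)^\kappa.\qedhere
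\]
\end{proof}

The second lemma allows discontinuous states, because it will also be applied to monotone limits.

\begin{lemm}\label{le-max}
Assume {\rm(D)} and $K\ge K^*$. Let $x,a,z,b$ be bounded nonnegative Borel functions such that
\begin{equation}\label{steady}
cx=F(a,b),\qquad cz=R_Wb+Kx,\qquad a=G_Ux,\qquad b=G_Wz .
\end{equation}
Suppose that $a\not\equiv0$ is upper semicontinuous and that $b>0$ is lower semicontinuous. Then $K=K^*$ and $k$ is constant.
\end{lemm}

\begin{proof}
$\bullet$ Put $r=a/b$, $y=P(r)/c\in[0,R_U]$ and $w=z/b$. Then $x=ya$ and $w=(R_W+Kry)/c$. Where $a>0$ we have $1/c=y/P(r)$, and Lemma \ref{le-key} gives
\begin{equation}\label{power}
w\ge\theta^\kappa y^{1+\kappa}.
\end{equation}
This also holds where $a=0$, since $y=0$ there.

$\bullet$ Let $\sigma:=(1+\kappa)d_U/d_W$, so that $\sigma\ge1$ by (D). For $0<\eps<\min\{d_U,d_W\}$, the resolvent identity $G_d=G_\eps\bigl[(1-\eps/d)G_d+(\eps/d)I\bigr]$ gives
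\begin{equation}\label{res}
a=G_\eps\Bigl[a\Bigl(1+\eps\frac{y-1}{d_U}\Bigr)\Bigr],\qquad b=G_\eps\Bigl[b\Bigl(1+\eps\frac{w-1}{d_W}\Bigr)\Bigr].
\end{equation}
Put $\Phi(y):=(1+\eps(y-1)/d_U)^\sigma>0$. The function $1+\eps(y^{1+\kappa}-1)/d_W-\Phi(y)$ and its derivative vanish at $y=1$. Its second derivative is $\eps\kappa(1+\kappa)y^{\kappa-1}/d_W+O(\eps^2)$, uniformly on $(0,R_U]$. Fix $\eps$ so small that this is positive. Together with \eqref{power}, this yields
\begin{equation}\label{Phi}
\Phi(y)\le1+\eps\frac{w-1}{d_W},\qquad\text{with equality only if }y=w=\theta=1 .
\end{equation}

$\bullet$ The upper semicontinuous function $a^\sigma/b$ attains its maximum $m>0$ on a nonempty closed set $E$. Jensen's inequality, \eqref{res} and \eqref{Phi} give
\[
a^\sigma\le G_\eps[a^\sigma\Phi(y)]\le m\,G_\eps[b\,\Phi(y)]\le m\,G_\eps\Bigl[b\Bigl(1+\eps\frac{w-1}{d_W}\Bigr)\Bigr]=mb .
\]
At any $\xi\in E$ these are all equalities. Hence $\theta=1$, and $G_\eps(\xi,\cdot)$ is carried by $E\cap\{y=w=1\}$. By connectedness this set is dense, so $E=\Omega$.

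Now $a^\sigma=mb$ is both upper and lower semicontinuous, hence continuous. Also \eqref{res} reduces to $a=G_\eps a$ at every point. Evaluating at a maximum point shows that $a$ is constant, and so is $b$. On the dense set $\{y=w=1\}$ we have $1+k(a+b)=P(a/b)$. Thus $k$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-eq}]
$\bullet$ A coexistence equilibrium satisfies \eqref{steady}. It has $x\not\equiv0$, hence $z\not\equiv0$ and $b>0$. Lemma \ref{le-max} gives (i).

$\bullet$ For (ii), we have $\sigma=(1+\kappa)d_U/d_W<1$. Put $s:=1-\sigma$ and $q:=s/d_U$. Take $\Omega=\{+,-\}$ and $(\cD\varphi)_\pm=\frac q2(\varphi_\mp-\varphi_\pm)$. We choose the equilibrium first and $k$ afterwards. For $\eps$ small and $\beta$ near $\sigma$, let
\[
a_\pm=r^*(1\pm\eps),\qquad b_\pm=1\pm\beta\eps,\qquad x=a-d_U\cD a,\qquad z=b-d_W\cD b .
\]
Set $y=x/a$, $w=z/b$ and $a/b=r^*e^h$, and define $k$ by $1+k(x+z)=P(a/b)/y$. As $\eps\to0$, both values of $k$ tend to the same positive limit. The only equation of \eqref{steady} still to be satisfied is the second, which reads
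\begin{equation}\label{two}
w=y\,(1-\kappa+\kappa\theta ye^h)(1-\kappa+\kappa e^{-h}).
\end{equation}
At site $\pm$ it has a unique solution $\theta=\Theta(\pm\eps,\beta)$, where $\Theta$ is smooth and $\Theta(0,\beta)=1$. At site $+$,
\[
y-1=\frac{s\eps}{1+\eps},\qquad w-1=\frac{d_Wq\beta\eps}{1+\beta\eps},\qquad h=(1-\beta)\eps+O(\eps^2).
\]
To first order, \eqref{two} gives $\kappa\,\partial_\eps\Theta(0,\beta)=d_Wq(\beta-\sigma)$. For $\beta=\sigma$, expansion to second order gives
\begin{align*}
\kappa(\Theta-1)&=(w-1)-(1+\kappa)(y-1)-\kappa(y-1)^2-\kappa(1-\kappa)\bigl((y-1)h+h^2\bigr)+O(\eps^3)\\
&=(1-2\kappa+2\kappa^2)s^2\eps^2+O(\eps^3).
\end{align*}
The implicit function theorem, applied to $(\Theta(\eps,\beta)-\Theta(-\eps,\beta))/\eps$, provides $\beta(\eps)\to\sigma$ for which the two sites give the same $\theta$. This value equals the even part of $\Theta$ in $\eps$, so $\kappa(\theta-1)=(1-2\kappa+2\kappa^2)s^2\eps^2+o(\eps^2)>0$.
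\end{proof}

\subsection{Global stability in a heterogeneous habitat}

We can now state the main result.

\begin{theo}\label{th-main}
Consider any habitat, and assume {\rm(D)} and {\rm(H)}. There is $K_\Omega\in[0,K^*]$ with the following properties.
\begin{itemize}
\item[(i)] A gain $K>0$ is successful if and only if $K>K_\Omega$.
\item[(ii)] If $k$ is constant, then $K_\Omega=K^*$. Otherwise $K_\Omega<K^*$.
\item[(iii)] If $K>K_\Omega$, then $\|x\|+\|a\|\to0$ exponentially along every solution of \eqref{sys} with $u\ge Kx$.
\end{itemize}
\end{theo}

\begin{proof}
Fix $\bar K\in(K^*,H-1)$ and $\alpha<1$ with $\alpha H>1+\bar K$. For $0<K\le\bar K$, the function $\varphi=K/k$ satisfies \eqref{phi}.

$\bullet$ {\em A worst trajectory.} Let $X_K$ be the solution of \eqref{mono} with initial state
\[
X_K(0)=\bigl(M,\ M,\ K/k,\ \alpha G_W(K/k)\bigr).
\]
This state is a stationary subsolution, by \eqref{sub} and because $F(M,b)\le R_UM\le kM^2$. Hence $X_K$ is nondecreasing in time for $\succeq$. In particular $kz\ge K$ along it, so it is a closed-loop solution and is bounded.

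It follows that $X_K$ has a pointwise limit $(x_\infty,a_\infty,z_\infty,b_\infty)$, with $a_\infty$ upper semicontinuous and $b_\infty>0$ lower semicontinuous. At each point the derivatives of $x$ and $z$ converge, necessarily to $0$. Dominated convergence in Duhamel's formula gives $a_\infty=G_Ux_\infty$ and $b_\infty=G_Wz_\infty$. So the limit satisfies \eqref{steady}.

Let $\mathcal G$ be the set of $K\in(0,\bar K]$ for which $a_\infty\equiv0$. A gain in $(0,\bar K]\setminus\mathcal G$ is not successful. For $K\in\mathcal G$ we also have $x_\infty\equiv0$, and by Dini's theorem the wild components of $X_K$ tend to $0$ uniformly.

$\bullet$ {\em All other trajectories.} Let $K\in\mathcal G$, $u\ge Kx$ and $X(0)\ne0$. By \eqref{M} and Lemma \ref{le-pers}, $X(t_1)\succeq X_K(0)$ for some $t_1$. Comparison gives $X(t_1+t)\succeq X_K(t)$ for $t\ge0$, so Lemma \ref{le-end} applies. This proves the conclusion of (iii) for $K$, the case $X(0)=0$ being trivial. It also shows that every gain $K'\ge K$ is successful, since $K'x\ge Kx$. In particular $[K,\bar K]\subset\mathcal G$.

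$\bullet$ {\em Openness.} Let $K\in\mathcal G$ and $\beta:=\alpha K/(2\max k)$. For $K'\in[K/2,K]$ we have $z,b\ge\beta$ along $X_{K'}$. At some time, the wild components of $X_K$ are smaller than $\eps_\beta$. By continuous dependence, the same holds for $X_{K'}$ when $K'$ is close to $K$. Then $K'\in\mathcal G$ by Lemma \ref{le-end}.

$\bullet$ {\em The threshold.} By Lemma \ref{le-max}, $(K^*,\bar K]\subset\mathcal G$. Hence $\mathcal G=(K_\Omega,\bar K]$ for some $K_\Omega\in[0,K^*]$, which proves (i) and (iii). If $k$ is not constant, Lemma \ref{le-max} also gives $K^*\in\mathcal G$, so $K_\Omega<K^*$. If $k$ is constant, \eqref{coex} shows that $K^*$ is not successful.
\end{proof}

\subsection{Global stability issues without condition (H)}

Condition (H) brings trajectories into the region where the closed loop is monotone. Without it other arguments are needed, even for one site.

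\begin{rema}\label{re-gap}
For one site, \eqref{mono} is the input-output system used in \cite{BACS}, with zero input. Lemma 16 of that paper asserts that, for $K>K^*$, its solutions with $(z,b)(0)\ne0$ satisfy $x\to0$. This fails when $K^*\ge R_W-1$. Indeed, $P(r)=R_W+(R_W-1)r$ then has a positive root, and $z=b=R_W-1$, $x=a=rz$ is an equilibrium of \eqref{mono}. For example, $\gamma_U=\gamma_W=1$, $R_U=6$, $R_W=2$ give the equilibrium $(2,2,1,1)$. The simulations of \cite{BACS} use values with $K^*<R_W-1$ and are not affected.
\end{rema}

\subsubsection{One site, by a sweeping argument}

\begin{theo}\label{th-one}
Suppose that the habitat has one site and that $\gamma_U\le\gamma_W$. Then a gain $K>0$ is successful if and only if $K>K^*$.
\end{theo}

\begin{proof}
After scaling, $k=1$. By \eqref{coex} and Theorem \ref{th-main}, it suffices to treat $K>K^*\ge R_W-1$.

$\bullet$ Let $\Gamma$ be the $\omega$-limit set of a nonzero trajectory. It is compact and invariant in both time directions, and $z,b>0$ on it by Lemma \ref{le-pers}. If it contains a point with $x=a=0$, Lemma \ref{le-end} concludes. Suppose that it does not. Then $x,a>0$ on $\Gamma$, because a point where exactly one of them vanishes leaves $\Rset_+^4$ in backward time.

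By invariance, a smooth function has zero time derivative wherever it attains its maximum over $\Gamma$. Applied to $b$, this gives $\max b\le\max z$. At a maximum point of $z$ we then get $0\le(R_W-1-z)z+(K-z)x$, which is impossible if $z\ge K$. Hence $z,b<K$ on $\Gamma$.

$\bullet$ For $s>0$, define $\bar c,\bar z,\bar x,\bar r,\bar a$ by
\[
\bar c=R_W+Ks,\qquad\bar z=\frac{\bar c-1}{1+s},\qquad\bar x=s\bar z,\qquad\bar rP(\bar r)=s\bar c,\qquad\bar a=\bar r\bar z .
\]
These numbers depend continuously on $s$, and $\bar z<K$. Lemma \ref{le-key} with $y=1$ gives $P(s)<\bar c$, so $\bar r>s$ and $\bar a>\bar x$. Moreover,
\begin{equation}\label{ref}
\bar c=1+\bar x+\bar z,\qquad F(\bar a,\bar z)=\bar c\bar x,\qquad(R_W-1-\bar z)\bar z+(K-\bar z)\bar x=0 .
\end{equation}
Consider the six inequalities
\begin{equation}\label{six}
\frac{a^2}x\le\frac{\bar a^2}{\bar x},\qquad\frac az\le\bar r,\qquad\frac ab\le\bar r,\qquad\frac xz\le s,\qquad z\le\bar z,\qquad b\le\bar z .
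\end{equation}
As $s\to\infty$, the first four bounds tend to infinity and $\bar z\to K$. So \eqref{six} holds on $\Gamma$ for large $s$, and it fails for small $s$. Take the least $s$ for which it holds on $\Gamma$. With $\lambda:=a/\bar a$, we have on $\Gamma$
\[
\lambda\le1,\qquad\lambda^2\bar x\le x\le sz\le\bar x,\qquad\lambda\bar z\le z\le\bar z,\qquad\lambda\bar z\le b\le\bar z .
\]

$\bullet$ We show in turn that each inequality in \eqref{six} is strict on $\Gamma$. In each case, equality would make the left-hand side strictly decreasing at a maximum point.
\begin{enumerate}
\item If $x=\lambda^2\bar x$, then $x<a$, so $\dot a<0$. Also $F(a,b)\ge\lambda^2F(\bar a,\bar z)=\bar cx\ge cx$, so $\dot x\ge0$.
\item If $z=\lambda\bar z$, then $x\le\lambda\bar x<a$, so $\dot a<0$. By \eqref{ref} and $\lambda\ge\lambda^2$,
\[
\dot z\ge(R_W-1)\lambda\bar z-\lambda^2\bar z^2+(K-\bar z)\lambda^2\bar x\ge0 .
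\]
\item If $b=\lambda\bar z$, then $w:=z/b\ge1$ and $x/a\le sw/\bar r<w$. Hence $\frac{\rm d}{{\rm d}t}\log(a/b)<(\gamma_U-\gamma_W)(w-1)\le0$.
\item If $x=sz$, then $a/b\le\bar r$ and step 2 give
\[
\frac{\rm d}{{\rm d}t}\log\frac xz=\frac{aP(a/b)}{sz}-\frac{R_Wb}z-Ks\le\frac a{\bar rz}(\bar c-R_W)-Ks<0 .
\]
\item If $z=\bar z$, then $x<\bar x$ by step 4, and $\dot z<0$ by \eqref{ref}.
\item If $b=\bar z$, then $\dot b<0$ by step 5.
\end{enumerate}
By compactness, \eqref{six} then holds on $\Gamma$ for a smaller $s$. This is a contradiction.
\end{proof}

\subsubsection{A gain that succeeds in every habitat}

\begin{theo}\label{th-univ}
Assume $D_U=D_W$. There is $K^{**}$, depending only on $R_U,R_W,\gamma_U,\gamma_W$, such that every $K>K^{**}$ is successful in every habitat. If $\gamma_U=\gamma_W$, one may take $K^{**}=(1+\kappa)^{1/\kappa}K^*<eK^*$.
\end{theo}

\begin{proof}
$\bullet$ Let $\Lambda:=\gamma_U+\gamma_W$ and $\tau:=\gamma_U/\Lambda$. We first find $p>1$ and $\mu,\eps>0$ such that, for all $a,x,r,v\ge0$,
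\begin{gather}
\bigl((1-\tau)a+\tau x\bigr)^p\le(\tau-\eps/\Lambda)a^p+(1-\tau)\mu x^p,\label{A}\\
pP(r)v-(R_Wv^p+Krv^{p-1})/\mu<p-1-\eps.\label{B}
\end{gather}
By homogeneity, \eqref{A} holds for small $\eps$ if it is strict on $\{a+x=1\}$ for $\eps=0$.

If $\gamma_U=\gamma_W$ and $\theta^\kappa>1+\kappa$, take $p=1+\kappa$ and $\mu=\theta^\kappa/p>1$. Then \eqref{A} follows from strict convexity. The left-hand side of \eqref{B} is nonpositive, by Lemma \ref{le-key} with $y=1/v$.

In general, take $p\ge2$ with $(1-\tau)^p<\tau$, and then $\mu$ large enough for \eqref{A}. Put $v_0:=1/(2pR_U)$ and $K^{**}:=p\mu R_Uv_0^{2-p}/\rho$. The left-hand side of \eqref{B} is at most $1/2$ if $v\le v_0$. It is nonpositive if $v\ge v_0$ and $K>K^{**}$, because $P(r)\le R_Ur/\rho$.

$\bullet$ Take a nonzero solution, and shift time so that $z,b>0$ for $t\ge0$. Let $m(t)=m_0e^{-\eps t}$, with $m_0$ so large that
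\begin{equation}\label{bar}
a^p<mb,\qquad\mu x^p<mz
\end{equation}
at $t=0$. Suppose that \eqref{bar} first fails at time $T$. Both $a$ and $mb$ solve an equation $\partial_t\psi=D_U\cD\psi+\Lambda(f-\psi)$, with
\[
f=(1-\tau)a+\tau x\qquad\text{and}\qquad f=(\tau-\eps/\Lambda)mb+(1-\tau)mz
\]
respectively. Duhamel's formula writes $\psi(T,\xi)$ as an average of values of $\psi(0)$ and of $f$, with the same probability measure in both cases. Jensen's inequality and \eqref{A} give $a^p<mb$ at time $T$. The inequality is strict because it is strict at $t=0$.

Thus $\mu x^p=mz$ at some point $(T,\xi)$. There, with $v=a/x$ and $r=a/b$, we have $b/z\ge v^p/\mu$ and $x/z\ge rv^{p-1}/\mu$. Since $c\ge1$, \eqref{B} gives
\[
\partial_t\log\frac{x^p}{mz}=pP(r)v-\frac{R_Wb+Kx}z-(p-1)c+\eps<0 .
\]
This contradicts the choice of $T$. So \eqref{bar} holds for all $t$. As $z,b$ are bounded, $\|x\|+\|a\|\to0$, and Lemmas \ref{le-pers} and \ref{le-end} conclude.
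\end{proof}

\subsubsection{Survival of the wild population as a wave}

In general, $K^{**}$ cannot be replaced by $K^*$, even under (D). The example is a uniform circular habitat along which adults drift.

\begin{theo}\label{th-wave}
There are parameters with $\gamma_U<\gamma_W$, a gain $K>K^*$ and $T>0$ with the following property. For $\Omega=\Rset/T\mathbb Z$, $\cD=\partial_\xi$, $k=1$ and $D_U=D_W=2$, the closed loop has a time-periodic solution with positive components. Here {\rm(D)} holds, so there is no coexistence equilibrium.
\end{theo}

\begin{proof}
A function $X(t+\xi)$ solves the closed loop if and only if
\begin{equation}\label{wave}
\dot x=F(a,b)-cx,\qquad\dot a=-\gamma_U(x-a),\qquad\dot z=R_Wb+Kx-cz,\qquad\dot b=-\gamma_W(z-b).
\end{equation}
We find small periodic solutions of \eqref{wave} near the equilibrium $X^\dagger$ given by \eqref{coex} for $K=K^*$ and $r=r^*$. We then show that their gain exceeds $K^*$.

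$\bullet$ {\em Linearization.} Let $c^*=\sqrt{R_UR_W}$, $g=\gamma_U/c^*$, $n_U=x^\dagger/c^*$ and $n_W=z^\dagger/c^*$. Use the time unit $1/c^*$ and the logarithmic deviations $V=(\hat x,\hat a,\hat z,\hat b)$ from $X^\dagger$. Then \eqref{wave} reads $\dot V=\mathcal F(V,g,K)$, with $\mathcal F(0,g,K^*)=0$. The eigenvalue problem for $J(g):=\partial_V\mathcal F(0,g,K^*)$ is
\begin{align*}
s\hat x&=(1+\kappa)\hat a-\kappa\hat b-(1+n_U)\hat x-n_W\hat z,& s\hat a&=-g(\hat x-\hat a),\\
s\hat z&=(1-\kappa)\hat b+(\kappa-n_U)\hat x-(1+n_W)\hat z,&\rho s\hat b&=-g(\hat z-\hat b).
\end{align*}
The linear form $\ell(V)=\hat x-\hat z-(1+\kappa)\hat a/g+\rho\hat b/g$ vanishes on the range of $J(g)$. The vector $\partial_K\mathcal F(0,g,K^*)$ is nonzero and points along $\hat z$, so $\ell$ does not vanish on it.

Fix $R_W=2$, and let $R_U\to\infty$ and $\rho\to0$. Then $(\kappa,n_U,n_W)\to(1,0,1)$, and the characteristic equation tends to
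\[
s\bigl(s^2+(3-g)s+4-g\bigr)=0 .
\]
Its two nonzero roots cross the imaginary axis transversally at $\pm i$ when $g=3$. So for $R_U$ large and $\rho$ small there is $g_0$ near $3$ at which $J(g)$ has simple eigenvalues $\pm i\omega_0$ that cross transversally. The other eigenvalues are $0$, which is simple, and a real one of large modulus. Let $\phi$ be the eigenvector for $i\omega_0$ with $\hat a=1$. In the above limit it stays bounded, and
\begin{equation}\label{vec}
\hat x-\hat a\to-i/3,\qquad\hat z-\hat b\to0 .
\end{equation}

$\bullet$ {\em Periodic solutions.} Fix such $R_U$ and $\rho$. We follow the proof of Hopf's theorem in \cite{CR}, using $K$ to absorb the zero eigenvalue. Let $V_1(t)={\rm Re}(\phi e^{it})$. The operator $\mathcal T=\omega_0\partial_t-J(g_0)$, from $2\pi$-periodic $C^1$ functions to $2\pi$-periodic continuous functions, has kernel and cokernel of dimension $3$. Seek
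\[
V(t)=\eps(V_1+W)(\omega t),\qquad K=K^*+\eps K_1,
\]
with $W$ in a closed complement of the kernel. After division by $\eps$, the equation extends smoothly to $\eps=0$, where $(W,\omega,g,K_1)=(0,\omega_0,g_0,0)$ solves it. Its derivative there is
\[
(W,\delta\omega,\delta g,K_1)\mapsto\mathcal TW+\delta\omega\,\dot V_1-\delta g\,J'(g_0)V_1-K_1\partial_K\mathcal F .
\]
The last term spans the constant mode of the cokernel, because $\ell(\partial_K\mathcal F)\ne0$. On the first Fourier mode, the two middle terms project onto $i\,\delta\omega-s'(g_0)\,\delta g$, where $s(g)$ is the crossing eigenvalue. This covers $\mathbb C$ by transversality. The derivative is therefore invertible, and there is a periodic solution for each small $\eps$, with $W=O(\eps)$.

$\bullet$ {\em The gain.} Let $\langle\cdot\rangle$ denote the mean over a period, and put $y=x/a$, $w=z/b$ and $a/b=r^*e^h$. The derivatives of $\log a$, $\log b$ and $z/x$ have zero mean. This gives $\langle y\rangle=\langle w\rangle=1$ and $K=\langle zF(a,b)/x^2-R_Wb/x\rangle$, that is,
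\[
\kappa\theta=\Bigl\langle\frac{w}{y^2\,(\kappa+(1-\kappa)e^h)}-\frac{(1-\kappa)e^{-h}}y\Bigr\rangle .
\]
At $(y,w,h)=(1,1,0)$ the integrand equals $\kappa$ and its derivative in $h$ vanishes. The linear terms in $y-1$ and $w-1$ have zero mean. Hence $\kappa(\theta-1)=C\eps^2+O(\eps^3)$, where $C$ is the mean of the quadratic Taylor term evaluated on $V_1$.

As $\kappa\to1$, that term tends to $3(y-1)^2-2(y-1)(w-1)$. By \eqref{vec}, $C\to3\cdot\frac12\cdot\frac19=\frac16$ as $R_U\to\infty$ and $\rho\to0$. Choose first $R_U$ and $\rho<1$ so that $C>0$, and then $\eps\ne0$ small. This gives $K>K^*$.
\end{proof}

\section{Numerical values}\label{se-num}

The values used in \cite{B} are
\[
\gamma_U=0.79365,\qquad\gamma_W=0.99207,\qquad R_U=45,\qquad R_W=34.2 .
\]
They give $\kappa\simeq0.128$, $K^*\simeq0.925$ and $R_W/(1+K^*)\simeq17.77$. Condition (D) holds if $D_W\le1.41\,D_U$. By \eqref{Hbound}, condition (H) holds in each of the following situations.
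\begin{itemize}
\item[$\star$] The carrying capacity varies by a factor of at most $17.7$, whatever the dispersal.
\item[$\star$] The habitat is a network, and the emigration rates $D_Wq_i$ of infected adults are at most $16.7$ times their mortality $\gamma_W$, whatever the carrying capacities.
\end{itemize}
In all these habitats, under (D), the single gain $K=0.93$ leads to complete infestation from every nonzero state.

\section{Conclusions and further studies}\label{se-conc}

Under (D) and (H), a gain computed for a well-mixed population can be used unchanged in a spatial one, and any heterogeneity strictly lowers the threshold. The designer needs no detailed map of the habitat. Condition (D) is sharp, and Theorem \ref{th-wave} shows that the absence of coexistence equilibria does not by itself guarantee success.

Several questions remain. We have no formula for the gap $K^*-K_\Omega$. The wave of Theorem \ref{th-wave} uses directed movement and extreme parameters, and we do not know whether (H) can be dropped for pure diffusion. For one site with $\gamma_U>\gamma_W$ and $K^*\ge R_W-1$, the gains between $K^*$ and $K^{**}$ are undecided. Finally, measurements and releases were assumed available everywhere, and habitats with inaccessible sites would call for a different analysis.

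\begin{thebibliography}{99}

\bibitem{AAC} K.~Agbo Bidi, L.~Almeida, J.-M.~Coron, Feedback stabilization for a spatial-dependent Sterile Insect Technique model with Allee effect, arXiv:2502.03898 (2025).

\bibitem{ABPV} L.~Almeida, J.~Bellver Arnau, G.~Peltier, N.~Vauchelet, Optimal strategies for Wolbachia mosquito replacement technique: influence of the carrying capacity on spatial releases, arXiv:2309.04192 (2023).

\bibitem{BT} N.H.~Barton, M.~Turelli, Spatial waves of advance with bistable dynamics: cytoplasmic and genetic analogues of Allee effects, {\em Am. Nat.} 178 (2011), E48--E75.

\bibitem{B} P.-A.~Bliman, Feedback control principles for biological control of dengue vectors, arXiv:1903.00730 (2019).

\bibitem{BACS} P.-A.~Bliman, M.S.~Aronna, F.C.~Coelho, M.A.H.B.~da Silva, Ensuring successful introduction of {\em Wolbachia} in natural populations of {\em Aedes aegypti} by means of feedback control, arXiv:1503.05216 (2015); {\em J. Math. Biol.} 76 (2018), 1269--1300.

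\bibitem{BV} P.-A.~Bliman, N.~Vauchelet, Establishing traveling wave in bistable reaction-diffusion system by feedback, arXiv:1703.00672 (2017).

\bibitem{CR} M.G.~Crandall, P.H.~Rabinowitz, The Hopf bifurcation theorem in infinite dimensions, {\em Arch. Rational Mech. Anal.} 67 (1977), 53--72.

\bibitem{DHMP} J.~Dockery, V.~Hutson, K.~Mischaikow, M.~Pernarowski, The evolution of slow dispersal rates: a reaction diffusion model, {\em J. Math. Biol.} 37 (1998), 61--83.

\bibitem{H} A.~Hastings, Can spatial variation alone lead to selection for dispersal?, {\em Theor. Popul. Biol.} 24 (1983), 244--251.

\bibitem{LVZ} S.~Latrach, N.~Vauchelet, H.~Zaag, Blocking of bistable front propagation: application to Wolbachia population replacement, arXiv:2610.13497 (2026).

\bibitem{MS} R.H.~Martin, H.L.~Smith, Abstract functional differential equations and reaction-diffusion systems, {\em Trans. Amer. Math. Soc.} 321 (1990), 1--44.

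\bibitem{PBS} P.~P\'erez Estigarribia, P.-A.~Bliman, C.~Schaerer, Modelling and control of Mendelian and maternal inheritance for biological control of dengue vectors, arXiv:2011.07766 (2020).

\bibitem{S} H.L.~Smith, {\em Monotone Dynamical Systems}, American Mathematical Society, 1995.

\end{thebibliography}

\end{document}
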